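# The worst-case proportion of false splits in regression trees stopped by summation of $p$-values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Engler, Lindholm, Lindskog and Nazar stop the growth of a CART regression tree when the sum of its Bonferroni-adjusted node $p$-values exceeds a tolerance $\delta$. Their Type I error statement concerns data without signal. We determine how far it can be extended to data with signal, for Gaussian errors of constant variance and covariates with unrestricted dependence. A split is called false if the regression function is constant in its node.

Let there be $d\to\infty$ covariates with $d^{o(1)}$ values each. For trees with $d^{\beta+o(1)}$ splits and $\delta=d^{-\gamma+o(1)}$, where $\beta+\gamma>0$, the worst-case proportion of false splits is exactly $1/(1+\beta+\gamma)$. This value is approached with binary covariates and ordinary cost-complexity pruning. With only $O(\ln n)$ ordinal covariates and $\delta=n^{-\gamma}$, the worst case over all subtrees of the greedy tree that pass the test is of order $\min(1,1/\gamma)$, and it tends to one as $\gamma\to0$. We also show that for equicorrelated binary covariates in high dimension, without signal, the $p$-values directly below the root tend to zero.

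## 1 Introduction

A user who stops a regression tree by significance tests would like to know how many of the retained splits reflect only noise. Engler et al. (2025) propose a simple rule of this kind for CART (Breiman et al., 1984). Each split receives the change-point $p$-value of Yao and Davis (1986), multiplied by the number $d$ of covariates. The tree grows along a nested sequence of subtrees for as long as the sum of these $p$-values is at most $\delta$. Related node-wise tests appear in Shih and Tsai (2004) and Hothorn et al. (2006).

Without signal, the test at the root protects the whole tree. With signal, the root should be split, and protection must come from the tests further down. These tests account for two searches within the current node:

(i) the search over covariates, at a cost of about $2\ln d$ in the test statistic;

(ii) the search over thresholds, at a cost of about $2\ln\ln n$.

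They do not account for the searches that produced the node. One might hope that this matters little, since CART does not look ahead and each split is orthogonal to the splits above it. We show that it can matter as much as a union bound over all trees allows: exactly so for (i), and up to a constant factor for (ii).

The need to account for selection in trees is well recognised. Tests that condition on the selected branch are developed by Fithian et al. (2015), Neufeld et al. (2022), Nakamura (2026) and Tran and Hooker (2026). Milletich et al. (2026) prove validity of a Bonferroni test at a fixed node and point out that this does not cover fitted trees. Fang et al. (2020) observe that false positives accumulate in binary segmentation.

The closest quantitative results known to us are uniform concentration bounds. Wager and Walther (2015) bound the noise in all leaves of all trees in a large class. Their matching lower bound concerns the supremum over that class, rather than the tree that CART grows. Xu et al. (2026) bound the noise in the loss reduction by a multiple of $k\ln(nd)$ in all nodes defined by $k$ covariates. Such bounds leave open whether greedy splitting ever reaches the unfavourable nodes. We construct models in which it does, and in which it reaches them often enough to affect a fixed proportion of the tree. The use of worst-case designs follows the spirit of Berk et al. (2013).

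**Main contribution.** For Gaussian errors of constant variance we give a finite-sample upper bound on the proportion of false splits. It holds for every regression function, covariate distribution and nested sequence. Two constructions show how little it can be improved. The first uses many binary covariates and matches its leading constant. The second uses $O(\ln n)$ ordinal covariates and shows that a guarantee for arbitrary nested sequences requires a penalty of order $\ln n$ per split. Both constructions are asymptotic and use purpose-built, dependent, discrete covariates. We prove no lower bound for independent covariates.

**Organisation of the paper.** Section 2 defines the stopping rule and states the upper bound and the two lower bounds. Section 3 translates them into statements about penalties. Section 4 gives two illustrations, one of them with ordinary equicorrelated covariates. All propositions are proved in the appendix.

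## 2 Regression trees

The data are $n$ independent copies of $(Y,X)$, where $X\in\mathbb R^d$ and
$$Y=\mu(X)+\sigma Z,\qquad Z\sim N(0,1)\text{ independent of }X. \tag{1}$$
We identify a node $v$ with its set of observations. A candidate split divides $v$ into two non-empty parts according to whether $X_j\le\xi$, so tied values are never separated. Its *gain* is the resulting decrease in the residual sum of squares. Let $G_v$ be the largest gain and $S_v$ the residual sum of squares in $v$, and put
$$U_v:=\frac{G_v}{S_v/|v|}.$$
The greedy tree makes a split of largest gain in every node that has a candidate split and at least six observations. The latter limit avoids degenerate values in the formula below. Subtrees always contain the root.

### 2.1 The stopping rule

Engler et al. (2025) assign to the split at $v$ the $p$-value $P_v:=d\,p_{|v|}(U_v)$, where
$$p_m(u):=1-\Phi\big(\sqrt u-a_m\big)^{2\ln(m/2)},\qquad a_m:=\frac{\ln(2\ln\ln m)}{\sqrt{2\ln\ln m}}.$$
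For $m\ge6$ we have $0\le a_m\le1$ and $2\ln(m/2)\geq1$. Hence, with $\overline\Phi:=1-\Phi$,
$$\overline\Phi(\sqrt u)\le p_m(u)\le 2\ln(m)\,\overline\Phi(\sqrt u-1). \tag{2}$$

**Definition 1.** For $\delta\in(0,1)$, a subtree of the greedy tree is *$\delta$-admissible* if the $p$-values of its splits sum to at most $\delta$. Given a nested sequence of subtrees starting at the root, the *summation rule* returns the last $\delta$-admissible one.

Engler et al. allow any nested sequence. Their main example is the cost-complexity sequence. It consists of the smallest minimisers of the residual sum of squares plus $\vartheta$ times the number of leaves, as $\vartheta$ varies.

**Definition 2.** A split is *false* if $\mu(X)$ is the same for all observations in its node, and *true* otherwise. A tree with $K$ true and $V$ false splits has *false split proportion*
$$\mathrm{FSP}:=\frac{V}{\max(K+V,1)}.$$

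A related error measure, for aggregation along a tree given in advance, is studied by Shao et al. (2021). Below, "with high probability" means with probability tending to one.

### 2.2 An upper bound

**Proposition 1.** *Assume (1), and let each covariate take at most $q\le\infty$ values. Let $\delta,\varepsilon\in(0,1)$. With probability at least $1-\varepsilon$, every $\delta$-admissible subtree with $V\ge1$ satisfies*
$$\mathrm{FSP}\le\frac{\ln(1400\,dQ/\varepsilon)}{\ln(dV/\delta)},\qquad Q:=\min\Big\{q,\frac n{K+V}\Big\}. \tag{3}$$

The proof combines the usual count of trees with the distribution of a sum of independent $p$-values (Edgington, 1972). The numerator in (3) measures the freedom in choosing one split. The denominator measures the evidence required of one false split, since $V$ of them share the tolerance $\delta$.

For (3) to be nearly an equality, the greedy algorithm must use the freedom at the true splits to make later false splits look significant. The next two results show that this can happen.

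### 2.3 The search over covariates

**Proposition 2.** *Fix integers $a,b\ge1$ and reals $\beta,\gamma\ge0$ with $\beta+\gamma<a/b$. There is a sequence of models (1) with binary covariates, $d\to\infty$ and $n\le d^{O(1)}$, in which $\mu$ is a tree with $K_0=(a+1)M-1$ splits. Here $M=d^{\beta+o(1)}$, and $M=1$ if $\beta=0$. For $\delta=d^{-\gamma+o(1)}$ the following hold with high probability.*

*(a) The cost-complexity sequence contains a tree $T^*$ with $K_0$ true and $bM$ false splits. All its splits satisfy*
$$U_v\ge\big(1+a/b-o(1)\big)\,2\ln d,\qquad P_v\le d^{-a/b+o(1)}.$$

*(b) The summation rule, applied to that sequence, returns a tree containing $T^*$. If $\beta+\gamma>0$, the returned tree has only $o(M)$ further splits.*

Together, the two propositions identify the worst case.

**Corollary 1.** *Let $\beta,\gamma\ge0$, $\beta+\gamma>0$ and $\eta>0$. Let $d\to\infty$ and $\delta=d^{-\gamma+o(1)}$.*

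*(a) Suppose that (1) holds, that each covariate takes at most $d^{o(1)}$ values, and that $k_d=d^{\beta+o(1)}$. With high probability, every $\delta$-admissible subtree with at least $k_d$ splits has*
$$\mathrm{FSP}\le\frac1{1+\beta+\gamma}+\eta .$$

*(b) There are models (1) with binary covariates in which, with high probability, the summation rule applied to the cost-complexity sequence returns a tree with $d^{\beta+o(1)}$ splits and*
$$\mathrm{FSP}\ge\frac1{1+\beta+\gamma}-\eta .$$

*Proof.* For (a), note that $\mathrm{FSP}\ge\eta$ implies $V\ge\eta k_d$, and apply (3) with $\varepsilon=1/\ln d$. For (b), Proposition 2 gives $\mathrm{FSP}\ge b/(a+b+1)-o(1)$. Take $b$ large and $a/b$ slightly above $\beta+\gamma$. ∎

In this regime the worst case for a tree with $k$ splits is therefore $\ln d/\ln(dk/\delta)$. For instance, with fixed $\delta$ and about as many splits as covariates, half of the splits can be false, and asymptotically no more.

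### 2.4 The search over thresholds

When covariates take many values, the numerator of (3) can be of order $\ln n$. A single threshold search costs only $\ln\ln n$, so this may look like a weakness of the union bound. The following result shows that it is not.

**Proposition 3.** *There is an absolute constant $c>0$ with the following property. For every $\gamma>0$ there is a sequence of models (1) with $n\to\infty$, $d=O(\ln n)$ and $|\mu|\le2\sigma$ in which, with high probability, the greedy tree has an $n^{-\gamma}$-admissible subtree with*
$$V\geq c\ln n,\qquad \mathrm{FSP}\ge\frac c{c+\gamma},\qquad U_v\ge3\gamma\ln n\ \text{ at every split}.$$

For $d=n^{o(1)}$ and $\delta=n^{-\gamma}$, Proposition 1 gives $\mathrm{FSP}\le1/\gamma+o(1)$ with high probability. The worst case over admissible subtrees is thus of order $\min(1,1/\gamma)$. For any tolerance $\delta=n^{-o(1)}$ it is arbitrarily close to one.

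The construction uses the fact that the position of the best threshold has order $\ln n$ binary digits. Each digit is made to carry information on the sign of the noise in one cell of the covariate space. A second split removes the cells that correspond to no digit. Two true splits thereby leave order $\ln n$ biased cells for later splits to use.

Unlike Proposition 2, this result does not assert that the subtree belongs to the cost-complexity sequence. The constant given by the proof is very small, and we have not determined the sharp one.

## 3 Relation to classical penalties

Engler et al. (2025, Section 3) view their critical value as a penalty and compare it with AIC and BIC for a single split. For fixed $d$ and level, the solution of $dp_n(u)=\delta$ has $\overline\Phi(\sqrt u-a_n)\asymp1/\ln n$, so that $u\sim2\ln\ln n$. This corrects the order $o(\ln\ln n)$ stated in their Proposition 2. It leaves intact their conclusion that the penalty is smaller than the BIC penalty $\ln n$.

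### 3.1 A common penalty for all splits

Consider the subtrees in which every split satisfies $U_v\ge u$, for a given $u>0$. The proof of Proposition 1 shows that, with probability at least $1-\varepsilon$, all of them satisfy
$$\mathrm{FSP}\le\frac{2\ln(1400\,dQ/\varepsilon)}u. \tag{4}$$
For binary covariates, Proposition 2 with $\beta=0$ shows that the leading term $2\ln d/u$ cannot be reduced.

For $O(\ln n)$ ordinal covariates, Proposition 3 shows that every penalty $u=o(\ln n)$ permits subtrees with FSP arbitrarily close to one. To keep the FSP of all these subtrees below a small level $\alpha$, a penalty of order $\alpha^{-1}\ln n$ is necessary and sufficient. For this guarantee the correct order is that of BIC.

### 3.2 A penalty depending on depth

One may instead enlarge the Bonferroni factor with depth, as with the layered critical values of Webb (2008). Giving the root depth zero, a union bound yields
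$$\mathbb P(\text{some false split at depth }k\text{ has }P_v\le x)\le15\,q\,(2dq)^k\,x. \tag{5}$$
Proposition 2 with $a=k$, $b=1$ and $\beta=0$ produces a false split at depth $k$ with $P_v\le d^{-k+o(1)}$. Hence, for binary covariates and each fixed depth $k$, the Bonferroni factor needed in the worst case is exactly $d^{k+1+o(1)}$.

## 4 Illustrations

### 4.1 A single true split

Take $a=1$ and $\beta=\gamma=0$ in Proposition 2. The regression function constructed in the proof is then a single step of height $\sigma n^{-1/5}$, with probability $1/2$ on each side. These are the step height and proportion in the power simulation of Engler et al. (2025, Section 4.1), although our covariates differ and their number grows with $n$.

For any prescribed $b$ and any fixed $\delta$, the summation rule returns at least $b$ false splits with high probability. Their Proposition 1, on detection of a step, therefore cannot be strengthened to recovery of the tree size uniformly over covariate distributions and dimensions.

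### 4.2 Equicorrelated covariates

Selection at a parent also affects familiar designs. Let $W$ be a symmetric random variable in $[-1,1]$. Given $W$, let $X_1,\dots,X_d\in\{-1,1\}$ be independent with mean $W$. Their pairwise correlation is $r=\mathbb E[W^2]$. The signs of standard normal covariates with common correlation $\rho\in(0,1)$ have this form, with $r=(2/\pi)\arcsin\rho$.

**Proposition 4.** *Assume (1) with these covariates, constant $\mu$, and a fixed distribution of $W$ with $0<r<1$. Let $n\to\infty$ and $\ln d\asymp\ln n$. Then both children $v$ of the root satisfy*
$$U_v\ge\big(\kappa(r)-o_{\mathbb P}(1)\big)\,2\ln d,\qquad \kappa(r):=\frac{(1+r/\sqrt2)^2}{1+r}>1.$$
*Consequently $P_v\le d^{1-\kappa(r)+o_{\mathbb P}(1)}$.*

The value $\rho=0.8$, used by Engler et al., gives $\kappa\approx1.26$ for the dichotomised covariates. The root statistic is only $(1-r+o_{\mathbb P}(1))\,2\ln d$, so in this example the summation rule correctly stops at the root. The example concerns the node $p$-values themselves: the correlation that makes the Bonferroni bound conservative at the root makes it fail one level down.

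## Appendix A. Proofs

We take $\sigma=1$. For a set $B$ of observations, $Y(B)$ and $Z(B)$ denote sums over $B$. Cutting $B$ off from a node of size $m$ and mean $\overline Y$ has gain $\psi(B)^2$, where
$$\psi(B):=\frac{|B|\overline Y-Y(B)}{w(|B|)},\qquad w(x):=\sqrt{x(1-x/m)}.$$
Thus $\psi(B)$ is the inner product of the response vector with a unit vector, called the contrast of the split. The contrasts of the splits in any one tree are orthonormal.

### A.1 Proof of Proposition 1

Condition on the covariates. Fix a tree, not necessarily greedy, whose internal nodes have at least six observations. Let $\widetilde U_v$ be the statistic computed from its prescribed split at $v$.

The statistics of its false splits are independent. Indeed, in a node with constant $\mu$ the residual vector is an isotropic Gaussian vector in the space of vectors with sum zero. It decomposes orthogonally into a multiple of the contrast and the residual vectors of the two children. The statistic $\widetilde U_v$ depends on these two vectors only through their lengths. The statistics of the descendants depend only on their directions. Lengths and directions are independent, so induction gives independence below each maximal node with constant $\mu$. Distinct such nodes are disjoint.

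For a false split with $|v|=m$, the variable $\widetilde U_v/m$ has the $\mathrm{Beta}(1/2,(m-2)/2)$ distribution. The signed root of $\widetilde U_v$ therefore has density
$$\frac{\Gamma((m-1)/2)}{\sqrt{\pi m}\,\Gamma((m-2)/2)}\Big(1-\frac{t^2}m\Big)^{(m-4)/2}\le\frac{e^{-t^2/2+2t^2/m}}{\sqrt{2\pi}}\le e^2\phi(t),\qquad t^2\le m.$$
By (2), the exact $p$-value $\pi_v$ of the prescribed split satisfies $\pi_v\le15\,p_m(\widetilde U_v)$. The $\pi_v$ are independent and uniform. Summing over the $V$ false splits and using the volume of a simplex,
$$\mathbb P\Big(\sum_v d\,p_{|v|}(\widetilde U_v)\le\delta\Big)\le\frac{(15\delta/d)^V}{V!}\le\Big(\frac{15e\delta}{dV}\Big)^V. \tag{6}$$

A tree with $k$ splits has at most $4^k$ possible shapes and $d^k$ choices of covariates. Given these, there are at most $q^k$ choices of thresholds. The partition is also determined by the leaf sizes, for which there are at most $\binom{n-1}k\le(en/k)^k$ choices. Hence there are at most $(4edQ)^k$ trees.

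If the pair $(k,V)$ violates (3), then $(\delta/(dV))^V<(\varepsilon/(1400dQ))^k$. By (6), the probability of an admissible subtree with this pair is at most $(60e^2\varepsilon/1400)^k\le(\varepsilon/3)^k$. Summing over $1\le V\le k$ and $k\ge1$ gives at most $\varepsilon$. ∎

To obtain (4), replace (6) by the bound $(15e^{-u/2})^V$. To obtain (5), note that there are at most $(2dq)^kdq$ pairs of a node at depth $k$ and a split, and apply (6)'s first inequality with $V=1$ to each.

### A.2 A setting common to both constructions

Let $N\to\infty$, $L:=\ln N$, $\theta:=N^{-1/5}$ and $1\leq h=O(L)$. The covariate distribution is supported on finitely many *cells*, on each of which $X$ and $\mu$ are constant. The *weight* of a cell is its expected number of observations. A *block* has total weight $N$ and consists of:

- large cells $A_1,\dots,A_h$, of weight $N/(2h)$ each and with means $\mu_i:=-(2-i/h)\theta$;
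- small cells with means in $[-2,2]$, each of weight at least $L^3$, and of total weight at most $N^{1/6}$;
- a large cell $A_0$ with mean zero and the remaining weight.

The model consists of one or more blocks, and $n\le N^{O(1)}$. Bernstein's inequality and the Gaussian and chi-squared tail bounds show that, with high probability, uniformly over cells $B$,
$$|B|=\mathbb E|B|+O\big(\sqrt{L\,\mathbb E|B|}\big),\qquad Z(B)=O\big(\sqrt{L|B|}\big),\qquad S_B/|B|=1+o(1),$$
and every individual error is $O(\sqrt L)$. We work on this event. The small cells of a block then contain at most $N_0:=2N^{1/6}$ observations, and $N_0\theta\to0$. Every node is a union of cells, so $S_v/|v|\ge1-o(1)$.

In the next lemma, $E$ and $E'$ denote unions of small cells.

**Lemma 1.** *The following hold for large $N$.*

*(a) Let $v$ consist of $A_0,A_i,\dots,A_h$ and some small cells. Suppose that each candidate split separates from $A_0$ a set of the form $E$ or $A_l\cup E$, and that $l=i$ occurs. Then the greedy split cuts off a set $A_i\cup E$ such that $Y(E)\le Y(E')+1$ for every candidate $A_i\cup E'$. Moreover, $U_v\ge N^{1/2}$.*

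*(b) Let $v$ consist of one large cell and some small cells, all with the same mean. Then $S_v/|v|=1+o(1)$, and $|\psi(E)|=|Z(E)|/\sqrt{|E|}+o(1)$ uniformly over non-empty $E\subset v$.*

*Proof.* (a) A set $E$ has gain $O(N_0L)$. Up to an error $O(N^{-1/3})$, the cell $A_0$ makes up at least half of $v$, and $\overline Y$ lies in $[\mu_i/2,0]$. The numbers $\overline Y-\mu_l$, $i\le l\le h$, are therefore positive and decrease in steps of $\theta/h$. The first lies in $[\theta/3,3\theta]$.

Since $w(|A_l|+|E|)=w(|A_l|)(1+O(N_0h/N))$, we have
$$w(|A_l|)\,\psi(A_l\cup E)=|A_l|\overline Y-Y(A_l)-Y(E)+O(N_0\theta). \tag{7}$$
In particular,
$$\psi(A_l\cup E)=\frac{|A_l|}{w(|A_l|)}\big(\overline Y-\mu_l+O(N^{-1/3})\big).$$
The prefactors are at least $\sqrt{N/(3h)}$ and agree up to factors $1+O(N^{-1/3})$. As $\theta/h\gg N^{-1/3}$, the largest gain has $l=i$ and is at least $N^{3/5}/(30h)$. The claim about $Y(E)$ follows from (7). The claim about $U_v$ follows from $S_v/|v|=O(L)$.

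(b) The mean error in $v$ is $O(N^{-1/3})$, and the small cells contribute $O(N_0L)$ to $S_v$. Both claims follow by substitution. ∎

### A.3 Proof of Proposition 2

*The model.* Let $D\to\infty$, and put
$$N:=D^{30},\qquad h:=a,\qquad J:=\lceil\ln^2D\rceil,\qquad M:=2^{\lfloor\beta b\log_2D\rfloor}.$$
The small cells of a block have mean zero. They form the following groups, where $1\le i\le a$ and $1\le l,t\le b$:

- groups $R_{il}$ and $F_{lt}$, each with $D$ cells of weight $D$;
- groups $B_i$, each with $J$ cells of weight $D^4$.

The covariates are the indicators of all sets of the following types.

- Type 0: a cell $A_i$, $1\le i\le a$.
- Type I, with index $i$: the cell $A_i$, one cell of $B_i$, and all but one cell of each of $R_{i1},\dots,R_{ib}$.
- Type II, with index $l$: all of $R_{1l},\dots,R_{al}$, and one cell of each of $F_{l1},\dots,F_{lb}$.

Take $M$ copies of this block, numbered $g=0,\dots,M-1$ and sharing these covariates. Add $g$ to the mean throughout block $g$, and include the binary digits of $g$ as further covariates. Then $n=MN$, $d=D^{b+o(1)}$ and $M=d^{\beta+o(1)}$. The digits and the covariates of type 0 represent $\mu$ as a tree with $M-1+aM=K_0$ splits. Put $\lambda:=2\ln d$.

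*Step 1: CART separates the blocks.* Consider a node of size $m$ consisting of the $2^t$ blocks with given leading digits, $t\ge1$. Every contrast is constant on cells. Its inner product with $Y-g$ is therefore $O(\theta\sqrt m+\sqrt{2^tDL})=o(\sqrt m)$.

All cell sizes are asymptotic to their weights. The absolute inner product with $g$ is thus:

- $(1/4+o(1))2^t\sqrt m$ for the highest non-constant digit;
- at most $(1/8+o(1))2^t\sqrt m$ for the lower digits;
- $o(2^t\sqrt m)$ for the other covariates, which have the same distribution in all blocks.

The highest digit is selected. Since $S_v/m=O(4^t+L)$, it has $U_v\ge N^{1/2}$. After $M-1$ true splits the nodes are the blocks. From now on we subtract $g$ within each block.

*Step 2: the true splits retain cells with large noise.* Define $z$ by $D\overline\Phi(z)=\ln^2D$, so that $z\sim\sqrt{2\ln D}$. A given group $R_{il}$ or $F_{lt}$ has no cell $C$ with $Z(C)\ge z\sqrt{|C|}$ with probability at most $e^{-\ln^2D}$. A given group $B_i$ has no cell $C$ with $Z(C)\le-\sqrt{|C|}$ with probability $\Phi(1)^J$. With high probability neither failure occurs in any block.

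Apply Lemma 1(a) for $i=1,\dots,a$. The candidate of type 0 has $Y(E)=0$. The best candidate of type I has
$$Y(E)\le-(1-o(1))D^2+O(D\sqrt{DL})<-1.$$
Hence type I is selected. The sum $Y(E)$ is additive over groups, so the cell retained from $R_{il}$ has a sum within $1$ of the largest in its group. This sum is at least $(1-o(1))\sqrt{2D\ln D}$.

*Step 3: the false splits.* The node containing $A_0$ now has constant mean. Follow the branch containing $A_0$, and call $l$ unused if no covariate of type II with index $l$ has yet been selected.

An unused $l$ offers a split that cuts off $a$ retained cells together with the best cell of each of $F_{l1},\dots,F_{lb}$. By Lemma 1(b), its gain is at least
$$(1-o(1))(a+b)\,2\ln D=(1+a/b-o(1))\lambda. \tag{8}$$
A candidate that is not of type II with an unused index cuts off at most $b$ cells of weight $D$ and at most one cell of weight $D^4$. Over all blocks there are $O(MJD^b)=d^{1+\beta+o(1)}$ such sets. By Lemma 1(b) and a union bound, with high probability all their gains are at most $(1+\beta+o(1))\lambda$.

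Since $\beta<a/b$, CART selects an unused index as long as there is one. Doing so leaves the groups with other indices intact. Each block therefore receives $b$ false splits, each with gain at least (8).

Let $T^*$ be the tree obtained so far. Lemma 1 and (2) give the stated bounds on $U_v$ and $P_v$. The sum of its $p$-values is at most $d^{\beta-a/b+o(1)}\le\delta$.

*Step 4: further splits gain little.* For a fixed tree with $k$ splits, the total gain computed from $Z$ in place of $Y$ has the $\chi^2_k$ distribution. We use the Chernoff bound
$$\mathbb P(\chi_k^2>x)\le(\ln d)^{k/2}\exp\{-(1-1/\ln d)\,x/2\}.$$
Each block has at most $(4d)^k$ trees with $k$ splits. There are at most $(16d)^k$ choices of one tree per block with $k\ge M$ splits in total. With high probability, uniformly in $k$, the gain computed from $Z$ is therefore at most

- $(1+o(1))(k+\beta)\lambda$ for any tree with $k\ge1$ splits in any one block;
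- $(1+o(1))k\lambda$ for any choice of one tree per block with $k\ge M$ splits in total.

Within each block, $T^*$ has $a+b$ splits. By (8), its false splits already account for a gain of $(a+b-o(1))\lambda$ computed from $Z$.

Within each block, the vector of means is at Euclidean distance at most $2\theta\sqrt{N_0}=o(1)$ from a vector that is constant on the leaves of $T^*$. The contrasts of further splits are orthogonal to all such vectors. Subtracting, we find that an extension of $T^*$ by $j\ge1$ splits adds an actual gain of at most
$$(1+o(1))(j+\beta)\lambda\quad\text{if all }j\text{ splits lie in one block}, \tag{9}$$
$$(1+o(1))\,j\lambda\quad\text{if }j\ge\eta M,\text{ for any fixed }\eta>0. \tag{10}$$

*Step 5: the returned tree.* Choose $\beta<\beta'<a/b$ and put $\vartheta:=(1+\beta')\lambda$. Cost-complexity pruning maximises $\sum_v(G_v-\vartheta)$, summed over the splits of the subtree. Every split of $T^*$ contributes a positive term. By (9), every non-empty extension of $T^*$ within a block contributes a negative total. Comparing any subtree $T$ with $T\cup T^*$, and then with $T^*$, shows that $T^*$ is the unique maximiser. Thus $T^*$ belongs to the sequence. Being admissible, it is contained in the returned tree.

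Finally, let $\beta+\gamma>0$, and suppose that the returned tree has $j\ge\eta M$ further splits, for a small fixed $\eta>0$. All but at most $\eta j$ of them have $P_v\le\delta/(\eta j)\le d^{-\beta-\gamma+o(1)}$. By (2) and $S_v/|v|\ge1-o(1)$, each of these has gain at least $(1+\beta+\gamma-o(1))\lambda$. This contradicts (10) when $(1-\eta)(1+\beta+\gamma)>1$. ∎

### A.4 Proof of Proposition 3

We first introduce some notation. Let $\tau\to\infty$ and $\nu:=2^\tau$. The *level* $t(j)$ of $j\in\{1,\dots,\nu-1\}$ is the largest $t$ such that $2^t$ divides $j$. For each position $r\in\{0,\dots,\nu-1\}$ and each $t\in\{0,\dots,\tau-1\}$ there is exactly one index $j=j_t(r)$ of level $t$ with
$$j-2^t\le r<j+2^t.$$
For independent standard normal variables $\xi_j$, put
$$\Sigma_r:=\sum_{j\le r}64^{t(j)}\xi_j,\qquad \hat r:=\arg\max_r\Sigma_r,\qquad \zeta_t:=\xi_{j_t(\hat r)}\mathbf 1\{j_t(\hat r)\le\hat r\}. \tag{11}$$
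Call level $t$ *good* if $\mathbb E\zeta_t\ge1/60$ and $\mathbb E\zeta_t^2\le300^2$. By Lemma 2 below, at least $\tau/18000$ levels are good.

*The model.* Use a single block with
$$n=N:=\nu^{360},\qquad k:=\lceil40000\,\gamma\ln n\rceil,\qquad h:=3k.$$
Divide the $\tau$ levels into $k$ classes, possibly empty, of at most $s:=\lceil\tau/k\rceil=O(1)$ levels each.

The small cells form $k$ *strands*. For each $j\in\{1,\dots,\nu-1\}$, each strand has:

- a cell $C_j$ of weight $\nu^{40}64^{2t(j)}$ and mean $\mu_{2k+u}$, where $u$ is the class of $t(j)$;
- cells $B_j^-$, $B_j^+$ and $B_j^\circ$, of weight $\nu^{30}$ each and with means $-2$, $2$ and $1$.

Their total weight is $O(k\nu^{53})\le N^{1/6}$.

A nested family of sets defines an ordinal covariate, namely the number of sets in the family that do not contain the point. Its thresholds cut off exactly the members of the family. Strand $i$ has two such covariates, given for $0\le r<\nu$ by the sets
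$$A_{2i-1}\cup\bigcup_{j>r}\big(C_j\cup B_j^-\cup B_j^+\big), \tag{12}$$
$$A_{2i}\cup\bigcup_{j\le r}\big(B_j^-\cup B_j^\circ\big)\cup\bigcup_{j+2^{t(j)}\le r}C_j. \tag{13}$$
These adapt the familiar description of ancestors in a tree by two traversal orders (Dietz, 1982).

For each level, add the indicator of all $C$-cells of that level, in all strands. For each class $u$, add the indicator of the union of $A_{2k+u}$ and all $C$-cells with level in class $u$. Then $d=3k+\tau=O(\ln n)$. Cells with different means have different covariate vectors, so this defines a model (1).

By Lemma 1(a), the first $3k$ splits on the branch containing $A_0$ cut off $A_1,\dots,A_{3k}$ in this order. These splits are true and have $U_v\ge N^{1/2}$.

*Step 1: the first threshold in a strand.* Put $\xi_j:=Z(C_j)/\sqrt{|C_j|}$. Given the covariates, these variables are independent and standard normal, also across strands. Define $\hat r$ and $\zeta_t$ in each strand by (11).

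Each difference $\Sigma_r-\Sigma_{r'}$ with $r\ne r'$ is normal with variance at least one. Except on an event of probability $O(k/\nu)$, all these differences, in all strands, exceed $\nu^{-3}$ in absolute value.

The means of $B_j^-$ and $B_j^+$ cancel, so the responses in the small cells of (12) sum to
$$\nu^{20}(\Sigma_{\nu-1}-\Sigma_r)+O(\nu^{16}\sqrt L).$$
By Lemma 1(a), CART selects $r=\hat r$.

*Step 2: the second threshold.* The cell $B_j^-$ is now present exactly when $j\le\hat r$, whereas every $B_j^\circ$ is present. The $C$-cells of the strand contribute $O(\nu^{27}\sqrt L)$ to any sum. The responses in the remaining small cells of (13) therefore sum to
$$\nu^{30}\big(r-2\min(r,\hat r)+o(1)\big)=\nu^{30}\big(|r-\hat r|-\hat r+o(1)\big).$$
Again CART selects $r=\hat r$.

The surviving cells $C_j$ are those with $j\le\hat r<j+2^{t(j)}$. Thus at most one cell of level $t$ survives in the strand. Its standardised noise is $\zeta_t$, and $\zeta_t=0$ if none survives.

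*Step 3: pooling the strands.* Write $\zeta_t^{(i)}$ for the variable of strand $i$. Call level $t$ *rich* if
$$\sum_{i=1}^k\zeta_t^{(i)}\ge k/100\quad\text{and}\quad\max_i|\zeta_t^{(i)}|\le k^{2/3}.$$
By Chebyshev's inequality, a good level is rich with probability $1-O(k^{-1/3})$. By Markov's inequality, with high probability at least $\tau/36000$ levels are rich.

The split that cuts off $A_{2k+u}$ creates a node consisting of that cell and the surviving $C$-cells of class $u$. This node has constant mean. Suppose the class contains $x\le s$ rich levels, and follow the branch containing $A_{2k+u}$ for $x$ splits.

Each candidate split on this branch removes either all remaining cells of one level or some cells of one strand. Before each of the $x$ splits, some rich level has therefore lost fewer than $s$ cells. Its remaining cells number at most $k$, and their standardised noises sum to at least $k/100-sk^{2/3}$. Cutting them off is a candidate split. Lemma 1(b) gives
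$$U_v\ge(1-o(1))\,k/10^4\ge(4\gamma-o(1))\ln n,$$
and (2) gives $P_v\le n^{-2\gamma+o(1)}$.

The resulting subtree has $K=3k$ and $\tau/36000\le V\le\tau$, and it is $n^{-\gamma}$-admissible. Since $\tau=\ln n/(360\ln2)$, we have $V\ge c\ln n$ and $V/K\ge c/\gamma$ for an absolute constant $c>0$. ∎

**Lemma 2.** *At least $\tau/18000$ levels are good.*

*Proof.* For an index $j$ of level $t$, put
$$\Delta_j:=\sum_{0<|j'-j|<2^t}64^{t(j')-t}|\xi_{j'}|.$$
Let $j=j_t(\hat r)$. Put $\epsilon_t:=1$ if $j\le\hat r$ and $\epsilon_t:=-1$ otherwise. We use $\Sigma_{\hat r}\ge\Sigma_{j-1}$ in the first case and $\Sigma_{\hat r}\ge\Sigma_j$ in the second. Both give $\epsilon_t\xi_j\ge-\Delta_j$, and hence
$$\epsilon_t\xi_j\ge|\xi_j|-2\Delta_j. \tag{14}$$

We apply the inequality $\mathbb E F_{\hat r}\le\ln\sum_r\mathbb Ee^{F_r}$ three times. Since $\mathbb Ee^{-4|\xi|}\le1/5$ and $\mathbb Ee^{\xi^2/4}=\sqrt2$, the choices $F_r=-4\sum_t|\xi_{j_t(r)}|$ and $F_r=\frac14\sum_t\xi_{j_t(r)}^2$ give
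$$\mathbb E\sum_t|\xi_{j_t(\hat r)}|\ge\frac\tau4\ln\frac52\ge\frac\tau5,\qquad \mathbb E\sum_t\xi_{j_t(\hat r)}^2\le6\tau\ln2\le5\tau.$$

Next take $F_r=62\sum_t\Delta_{j_t(r)}$. For $1\le u\le t(j)$, the sum defining $\Delta_j$ has $2^u$ terms of level $t(j)-u$. Hence $F_r=\sum_j\omega_j|\xi_j|$ with $0\le\omega_j\le1$ and $\sum_j\omega_j\le2\tau$. Jensen's inequality gives $\mathbb Ee^{\omega|\xi|}\le(\mathbb Ee^{|\xi|})^\omega\le3^\omega$ for $0\le\omega\le1$. Therefore
$$\mathbb E\sum_t\Delta_{j_t(\hat r)}\le\frac{\tau\ln18}{62}\le\frac\tau{20}.$$
By (14), $\sum_t\mathbb E[\epsilon_t\xi_{j_t(\hat r)}]\ge\tau/10$.

The substitution $\xi_j\mapsto-\xi_{\nu-j}$ preserves the distribution and replaces $\hat r$ by $\nu-1-\hat r$. It changes the signs of both $\epsilon_t$ and $\xi_{j_t(\hat r)}$. Hence $\mathbb E\zeta_t=\frac12\mathbb E[\epsilon_t\xi_{j_t(\hat r)}]$, and
$$\sum_t\mathbb E\zeta_t\ge\tau/20,\qquad\sum_t\mathbb E\zeta_t^2\le5\tau.$$
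Levels with $\mathbb E\zeta_t<1/60$ contribute at most $\tau/60$ to the first sum. Levels with $\mathbb E\zeta_t^2>300^2$ have $\mathbb E\zeta_t\le\mathbb E\zeta_t^2/300$, so they also contribute at most $\tau/60$. The good levels thus contribute at least $\tau/60$, and each contributes at most $300$. ∎

### A.5 Proof of Proposition 4

We use Kolmogorov's exponential bounds (Stout, 1974, Theorem 5.2.2) in the following form. Consider a sum of independent centred variables bounded by $b_n$, with total variance $s_n^2$. If $x_n\to\infty$ and $x_nb_n/s_n\to0$, then the sum exceeds $x_ns_n$ with probability $\exp\{-(1+o(1))x_n^2/2\}$.

Write $z:=\sqrt{2\ln d}$, $e_j:=X_j-W$ and $\langle f\rangle:=n^{-1/2}\sum_if^{(i)}Z^{(i)}$. Given all values of $W$ and $Z$, the variables $e_j^{(i)}$ are independent and centred. Also $\max_i|Z^{(i)}|=O_{\mathbb P}(z)$. Let $f$ be bounded weights, held fixed, such that the sample mean of $f^2(1-W^2)Z^2$ tends to $s^2>0$. Then, conditionally, for each $x>0$ and either sign,
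$$\mathbb P\big(\pm\langle fe_j\rangle>xsz\big)=d^{-x^2+o(1)}. \tag{15}$$

By Hoeffding's inequality, the sample means of $X_j$ and $X_jX_k$, $j\ne k$, are uniformly within $O_{\mathbb P}(z/\sqrt n)$ of $0$ and $r$. The gain of covariate $j$ at the root is therefore $(\langle e_j\rangle+O_{\mathbb P}(1))^2$, uniformly in $j$. By (15) with $f=1$, the selected covariate $J$ satisfies
$$|\langle e_J\rangle|=\big(\sqrt{1-r}+o_{\mathbb P}(1)\big)z.$$
For $f=1\pm yW$ with $y>0$, symmetry of $W$ gives $s^2\le1-r+y^2$. A union bound over $j$ yields
$$|\langle e_J\rangle|+y|\langle We_J\rangle|\le\big(\sqrt{1-r+y^2}+o_{\mathbb P}(1)\big)z.$$
As $y$ is arbitrary, $\langle We_J\rangle=o_{\mathbb P}(z)$.

Consider the child $\{X_J=\epsilon\}$, where $\epsilon=\pm1$, and put $I_j:=(1+\epsilon X_j)/2$. Uniformly in $k\ne J$, the gain of covariate $k$ in this child is
$$\frac{\big(\langle I_J(X_k-\epsilon r)\rangle+o_{\mathbb P}(1)\big)^2}{(1-r^2)/2}.$$
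The identity
$$I_J(X_k-\epsilon r)=I_Je_k-\tfrac r2e_J+\tfrac\epsilon2We_J+\tfrac12(1+\epsilon W)(W-\epsilon r)$$
shows that the quantity being squared equals $\langle I_Je_k\rangle-\frac r2\langle e_J\rangle+o_{\mathbb P}(z)$.

Fix $j$ and condition also on the values of $X_j$. The variables $\langle I_je_k\rangle$, $k\ne j$, are then independent. By Hoeffding's inequality their common variance tends in probability to $s^2=(1-r)/2$, uniformly in $j$. For $0<x<1$, (15) shows that their maximum is below $xsz$, or their minimum above $-xsz$, with probability at most $2\exp(-d^{1-x^2+o(1)})$. A union bound over $j$ covers $j=J$.

We may therefore choose $k$ so that $\langle I_Je_k\rangle$ has absolute value at least $(1-o_{\mathbb P}(1))sz$ and the same sign as $-\langle e_J\rangle$. This gives
$$\frac{\sqrt{G_v}}z\ge\frac{\sqrt{(1-r)/2}+\frac r2\sqrt{1-r}}{\sqrt{(1-r^2)/2}}-o_{\mathbb P}(1)=\sqrt{\kappa(r)}-o_{\mathbb P}(1).$$
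Finally, $S_v/|v|\to1$ in probability, uniformly over the $2d$ possible children. The bound on $P_v$ follows from (2). ∎
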